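# An arithmetic criterion for the coverage accuracy of local linear empirical likelihood

Claude

*Autonomous unpublished manuscript*

## Summary

We ask for which response distributions the local linear empirical likelihood interval has coverage error of order $\nu^{-1}$, where $\nu$ is the expected number of observations in the window. We treat the uniform kernel at an interior point $x$, with $d$ covariates and a power-law bandwidth of order at most $n^{-1/(d+2)}$. The conditional law of the response has all moments and varies smoothly within a dominated family, but may be discrete or singular. An expansion of the coverage probability gives a sufficient condition for general responses and a necessary and sufficient condition for integer-valued ones. For a binary response and one covariate, the error is $O(\nu^{-1})$ if and only if the regression value $m(x)$ is irrational with bounded partial quotients. Even then, $\nu$ times the error oscillates, with an amplitude governed by the Lagrange constant of $m(x)$. If an integer-valued response takes at least three values, the usual second-order expansion holds whenever $m(x)$ is irrational and not a Liouville number.

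*Some key words:* Bartlett correction; Coverage error; Diophantine approximation; Edgeworth expansion; Empirical likelihood; Local linear smoother.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be a random sample with regression function $m$. Chen & Qin (2000) combined the empirical likelihood of Owen (1988) with local linear weights to obtain an interval for $m(x)$. For one covariate and a bandwidth $h=O(n^{-1/3})$, their Edgeworth expansion gives a coverage error of order $(nh)^{-1}$ at every point of the support. Their conditions do not require the distribution of $Y$ to be smooth. We ask what it does have to satisfy.

Hall (1991) showed that variation in a kernel can take the place of Cramér's condition. The hard case is therefore the uniform kernel at an interior point, where the local linear weights are constant to first order. Calonico, Cattaneo & Farrell (2022) cover this kernel, but assume that $Y$ has a density. Expansions for partly lattice data (Babu & Singh, 1989; Jensen, 1989) rely on a nonlattice component in the linear part of the statistic. Here the continuous variables first appear in the quadratic part.

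Oscillating coverage is familiar for a binomial proportion (Brown, Cai & DasGupta, 2002), and Götze & van Zwet (2006) showed in a three-point example how studentising damps lattice oscillations. Diophantine conditions occur in the work of Decrouez & Hall (2013), Bobkov (2018) and Dolgopyat & Fernando (2023) on sums of independent variables. In particular, Bobkov characterises rates of normal approximation up to logarithmic factors. Our question needs more precision, because the basic case of a binary response and one covariate turns out to lie exactly on the borderline.

In § 2 we linearise the coverage event. In § 3 we expand its probability without a Cramér condition and deduce a sufficient condition for the usual rate. In § 4 we give the exact criterion for integer-valued responses, together with the upper and lower limits of the scaled error. These limits are exact except in the borderline case, where they are enclosed between explicit bounds.

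## 2. The confidence interval and its linearisation

Fix $x\in\mathbb R^d$ and put $u_i=(X_i-x)/h$. Unless a range is shown, sums over $i$ are restricted to the window $u_i\in[-1,1]^d$. Let $\nu$ be the expected number of such indices and $f$ the design density. We assume the following conditions.

(i) The conditional law $Q$ of $Y$ given $X=x$ is nondegenerate and has moments of all orders.

(ii) For $s$ in a neighbourhood of $x$ in $\mathbb R^d$, $(X,Y)$ has a density $g(s,y)$ with respect to the product of Lebesgue measure and $Q$, with $g(x,y)=f(x)>0$. The first two derivatives of $g$ in $s$ are continuous in $s$ and bounded by a function $\bar g(y)\geqslant1$ with $\int\bar g^3\,dQ<\infty$.

(iii) $h=h_0n^{-r}$, where $h_0>0$ and $1/(d+2)\leqslant r<1/d$.

Conditions (i) and (ii) cover Bernoulli, binomial and Poisson regression with twice continuously differentiable $f$ and $m$. By (iii), $\nu\sim2^df(x)nh^d\to\infty$, successive values of $\nu$ differ by $o(1)$, and $\nu h^2\to\tau\in[0,\infty)$. For $d=1$, condition (iii) includes the order $n^{-1/3}$ recommended by Chen & Qin.

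With the uniform kernel, the local linear weights are proportional to
$$
W_i=1-u_i^{\rm T}\Big(\sum u_ju_j^{\rm T}\Big)^{-1}\sum u_j ,
$$
where both sums are over the window. The log empirical likelihood ratio and the confidence set are
$$
l(\theta)=2\sup_\lambda\sum\log\{1+\lambda W_i(Y_i-\theta)\},\qquad I_\alpha=\{\theta:l(\theta)\leqslant z_\alpha^2\}.
$$
Here $0<\alpha<1$, $\Phi(z_\alpha)=(1+\alpha)/2$, and $\Phi$ and $\phi$ are the standard normal distribution and density functions. Any convention may be used on the exponentially unlikely event that the matrix is singular. We study
$$
\mathcal E_n=\mathrm{pr}\{m(x)\in I_\alpha\}-\alpha .
$$

Write $\delta=\nu^{-1/2}$, so that $h=O(\delta)$ and $\nu/n=O(\delta)$. A quantity is *negligible* if it is $O(\nu^{-k})$ for every $k$. It is $\tilde O(a)$ if, for every $\eta>0$, it is $O(a\nu^\eta)$ outside an event of negligible probability. The letters $c$ and $C$ denote positive constants that may change from line to line.

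Let $E_h$ denote expectation for an observation $(u,Y)$ conditioned to lie in the window. Under $E_0$, let $u$ be uniform on the cube and independent of $Y\sim Q$. Put $\varepsilon=Y-m(x)$, $\sigma^2=E_0\varepsilon^2$ and $\mu_j=E_0\varepsilon^j$. By (ii) and the symmetry of the cube, the density $p_h$ of the first law with respect to the second satisfies
$$
p_h(u,y)=1+O\{h\bar g(y)\},\qquad 2^{-d}\int p_h(u,y)\,du=1+O\{h^2\bar g(y)\}. \tag{1}
$$
Dominated convergence also shows that $h^{-1}(E_h-E_0)v$ converges for every polynomial $v(u,\varepsilon)$. If $v$ depends only on $\varepsilon$, then $h^{-2}(E_h-E_0)v$ converges.

From now on, let $v$ list the monomials of degree at most four in $u$ and at most four in $\varepsilon$, omitting $\varepsilon$ itself. Order and scale them so that the first $2d$ entries are $3^{1/2}u$ and $3^{1/2}u\varepsilon/\sigma$. Define
$$
Z=\delta\sum\varepsilon_i,\qquad V=\delta\Big\{\sum v(u_i,\varepsilon_i)-\nu E_0v\Big\}.
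$$
Denote the first $2d$ entries of $V$ by $(A,B)$, and the entry belonging to $\varepsilon^2$ by $V_*$. All moments of $Z$ and $V$ are bounded, by Rosenthal's inequality. The means of $A$ and $B$ tend to
$$
\mu_A=(\tau/3)^{1/2}\nabla f(x)/f(x),\qquad \mu_B=(\tau/3)^{1/2}\nabla m(x)/\sigma .
$$

Let $R$ be the square root of $l\{m(x)\}$, with the sign of $\sum W_i\varepsilon_i$. For $z=\pm z_\alpha$ put
$$
\zeta=\varepsilon-\frac{z\delta}{2\sigma}\varepsilon^2,\qquad S=\sum\zeta_i,\qquad c_z=\frac{z\sigma}{2\delta}-\frac{z^2\mu_3}{3\sigma^2}.
$$

LEMMA 1. *Under* (i)–(iii), *there is a polynomial $P$ of degree at most three, depending on $z$ but not on $n$, such that outside an event of negligible probability each of $R\leqslant z$ and $R<z$ is equivalent to an inequality of the form*
$$
S-\sigma A^{\rm T}B-\delta P(V)\leqslant c_z+\tilde O(\delta^2).
$$

*Proof.* Let $M_j=\nu^{-1}\sum(W_i\varepsilon_i)^j$. We have $M_1=\tilde O(\delta)$, $M_2=\sigma^2+\tilde O(\delta)$ and $\max|W_i\varepsilon_i|=\tilde O(1)$. The maximising $\lambda$ is therefore $\tilde O(\delta)$. Taylor expansion, as in equation (11) of Chen & Qin (2000), gives
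$$
\delta R=M_2^{-1/2}\Big\{M_1+\frac{M_3M_1^2}{3M_2^2}+\Big(\frac{4M_3^2}{9M_2^4}-\frac{M_4}{4M_2^3}\Big)M_1^3\Big\}+\tilde O(\delta^4).
$$
The main term is $H(\delta Z,\delta V)$ for a fixed function $H$, analytic near the origin. In these variables, $M_1=\delta Z-\delta^2\sigma A^{\rm T}B$ up to cubic terms, and $M_2=\sigma^2+\delta V_*$ up to quadratic terms. In particular, $H$ is increasing in its first argument near the origin. By the implicit function theorem, the solution of $H=\delta z+\tilde O(\delta^4)$ is
$$
Z=\sigma z+\delta P_1(V)+\delta^2P(V)+\tilde O(\delta^3),\qquad
P_1(V)=-\frac{z^2\mu_3}{3\sigma^2}+\frac{zV_*}{2\sigma}+\sigma A^{\rm T}B. \tag{2}
$$
Divide by $\delta$ and substitute $V_*=\delta(\sum\varepsilon_i^2-\nu\sigma^2)$. □

## 3. Coverage accuracy for general responses

Let $A_0\sim N(\mu_A,I_d)$ and $B_0\sim N(\mu_B,I_d)$ be independent, and put $\kappa=(|\mu_A|^2+|\mu_B|^2)/2$. The characteristic function of $\sigma A_0^{\rm T}B_0$ is
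$$
\chi(t)=(1+\sigma^2t^2)^{-d/2}\exp\Big(\frac{i\sigma t\mu_A^{\rm T}\mu_B-\kappa\sigma^2t^2}{1+\sigma^2t^2}\Big)\sim e^{-\kappa}(\sigma t)^{-d}\quad(t\to\infty). \tag{3}
$$
Put $\psi(t)=E_0(1-\cos t\zeta)$ and $t_0=\sigma\mu_4^{-1/2}$. Since $1-\cos y\geqslant y^2/2-y^4/24$, we have, for large $n$,
$$
\psi(t)\geqslant ct^2\quad(|t|\leqslant t_0). \tag{4}
$$
Define
$$
\Omega(z)=\frac1\pi\,\mathrm{Im}\int_{t_0}^{\nu^{1/3}}\chi(t)\exp\{itc_z+\nu E_0(e^{-it\zeta}-1)\}\frac{dt}{t},\qquad
J(z)=\int_{t_0}^{\nu^{1/3}}\frac{e^{-\nu\psi(t)}}{t^{d+1}}\,dt .
$$
By (3), $|\Omega(z)|\leqslant CJ(z)$.

THEOREM 1. *Under* (i)–(iii), *there is a constant $b$ such that*
$$
\mathcal E_n=b\nu^{-1}+\Omega(z_\alpha)-\Omega(-z_\alpha)+o\{\nu^{-1}+J(z_\alpha)+J(-z_\alpha)\}.
$$

The constant $b$ comes from frequencies near zero, and is the coefficient delivered by a formal Edgeworth calculation.

*Proof.* Fix $z=\pm z_\alpha$ and write $J=J(z)$. Obtain $(\tilde A,\tilde B)$ from $(A,B)$ by adding an independent $N(0,\nu^{-2}I_{2d})$ vector. Lemma 1 remains true with its left side replaced by
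$$
T=S-\sigma\tilde A^{\rm T}\tilde B-\delta P(V).
$$
Let $\varphi$ be the characteristic function of $T$. The inequality of Prawitz (1972) implies that, for every real $y$ and $U>0$,
$$
\Big|\mathrm{pr}(T\leqslant y)-\frac12+\frac1\pi\int_0^U\mathrm{Im}\{e^{-ity}\varphi(t)\}\frac{dt}t\Big|\leqslant\frac CU\int_0^U|\varphi(t)|\,dt, \tag{5}
$$
with an absolute constant $C$. We take $U=\nu^{1/2}\log\nu$. Changing $y$ by $\tilde O(\delta^2)$ changes the integral by no more than the order of the right side, so it suffices to treat $y=c_z$.

*Step 1: low frequencies.* By (2), the variable $T'=z+\delta(T-c_z)/\sigma$ equals $\{Z-\delta P_1(V)-\delta^2P(V)\}/\sigma$, up to a term that is $O(\delta^3)$ in every $L^k$. The limits recorded after (1) show that the following quantities converge:
$$
\delta^{-1}EZ,\quad\delta^{-1}EV_*,\quad\delta^{-1}\mathrm{cov}(Z,A),\quad\delta^{-1}\mathrm{cov}(Z,B),\quad\delta^{-2}(\mathrm{var}\,Z-\sigma^2),\quad EV.
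$$
So does $\delta^{2-j}$ times any joint cumulant of $(Z,V)$ of order $j\geqslant2$.

Expand $e^{isT'}$ about $e^{isZ/\sigma}$ to second order in $\delta$, and evaluate the terms from the cumulant expansion of $(Z,V)$. For $|s|\leqslant\sigma\log^2\nu$ this gives
$$
Ee^{isT'}=e^{-s^2/2}\{1+\delta p_1(is)+\delta^2p_2(is)\}+|s|\,\tilde O(\delta^3),
$$
where $p_1$ and $p_2$ are polynomials with convergent coefficients. Moreover, $p_1(y)$ is a combination of $y$, $y^3$, $z^2y$ and $zy^2$, with coefficients free of $z$.

Inversion at $z$ turns $(is)^je^{-s^2/2}$ into $-H_{j-1}(z)\phi(z)$, where $H_j$ is the $j$th Hermite polynomial. Hence the constant $1/2$ and the range $t\leqslant\delta\log^2\nu$ in (5) contribute
$$
\Phi(z)+\delta\pi_1(z)+\delta^2\pi_2(z)+o(\delta^2), \tag{6}
$$
where $\pi_1(z)=\pi_1(-z)$ and $\pi_2(z)$ converges. The integral of $|\varphi|$ over this range is $O(\delta)$.

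*Step 2: estimates valid at all frequencies.* Define
$$
D(t,w)=\nu(1-\nu/n)E_h\{1-\cos(t\zeta+\delta w^{\rm T}v)\}.
$$
The triangle inequality in $L^2$ gives
$$
|D(t,w)^{1/2}-D(t,w')^{1/2}|\leqslant C|w-w'|. \tag{7}
$$
We identify $w=(w_1,w_2)\in\mathbb R^{2d}$ with the vector whose remaining entries are zero. For such $w$ and all $t$,
$$
D(t,w)\geqslant c\min(\nu,|w|^2). \tag{8}
$$
To see this, restrict $Y$ to a set on which $\bar g$ is bounded and $Q$ is still nondegenerate. There $p_h\geqslant1/2$ for large $n$. Given $Y$, the average of $1-\cos(t\zeta+\delta w^{\rm T}v)$ over the cube is at least $c\min(1,\delta^2|w_1+w_2\varepsilon/\sigma|^2)$. By nondegeneracy and compactness of the unit sphere, $|w_1+w_2\varepsilon/\sigma|\geqslant c|w|$ on a subset of probability at least $c$.

For any fixed polynomial $p$ and any $w$,
$$
|E\{p(V)e^{itS+iw^{\rm T}V}\}|\leqslant C\{1+D(t,w)\}^Ce^{-D(t,w)}. \tag{9}
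$$
For $p=1$, this follows from $|1-a+ay|^2\leqslant1-2a(1-a)(1-\mathrm{Re}\,y)$, valid for $|y|\leqslant1$, with $a=\nu/n$. In general, write $V=\sum_{i=1}^nV_i$ with independent, identically distributed summands, and group the terms of $p(V)$ by their distinct indices. An index that is repeated contributes a bounded factor, since $nE|V_1|^k\leqslant C$ for $k\geqslant2$. An index that occurs once contributes at most $n|EV_1|+CD^{1/2}$, by the Cauchy–Schwarz inequality. The other observations contribute at most $Ce^{-D}$.

Finally, the Fourier transform of $e^{-i\sigma tA^{\rm T}B}$ gives, for any integrable function $F$ of the data and $t>0$,
$$
E(Fe^{-i\sigma t\tilde A^{\rm T}\tilde B})=\frac1{(2\pi\sigma t)^d}\int_{\mathbb R^{2d}}e^{iw_1^{\rm T}w_2/(\sigma t)}e^{-|w|^2/(2\nu^2)}E(Fe^{iw^{\rm T}V})\,dw. \tag{10}
$$
The added normal vector serves only to make this integral absolutely convergent.

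*Step 3: the range $\delta\log^2\nu\leqslant t\leqslant\nu^{1/3}$.* Since $t\delta\leqslant\nu^{-1/6}$, we may replace $e^{-it\delta P(V)}$ by a Taylor polynomial, with an error smaller than any prescribed power of $\nu^{-1}$. Apply (10) to each term. By (8) and (9), the region $|w|>\log\nu$ is negligible.

By (1), $D(t,0)\geqslant\nu\psi(t)/2-C$. If $\nu\psi(t)>\log^3\nu$, then (7) and (9) show that the region $|w|\leqslant\log\nu$ is negligible too. By (4), this covers $t\leqslant t_0$.

Suppose instead that $\nu\psi(t)\leqslant\log^3\nu$, and let $w\in\mathbb R^{2d}$ satisfy $|w|\leqslant\log\nu$. Then
$$
\nu E_h(e^{it\zeta+i\delta w^{\rm T}v}-1)=\nu E_0(e^{it\zeta}-1)+iw^{\rm T}EV-\tfrac12|w|^2+\tilde O(\delta). \tag{11}
$$
Indeed, expand in $\delta w^{\rm T}v$ to second order. From (1), the Cauchy–Schwarz inequality and $E_0(w^{\rm T}v\mid Y)=0$, we obtain
$$
\nu(E_h-E_0)(e^{it\zeta}-1)=O(\psi^{1/2}),\qquad \nu\delta E_h\{(e^{it\zeta}-1)w^{\rm T}v\}=O(|w|\psi^{1/2}),
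$$
and $E_h\{e^{it\zeta}(w^{\rm T}v)^2\}=|w|^2+\tilde O(\delta)$. These give (11), because $\psi^{1/2}=\tilde O(\delta)$.

The left side of (11), $y$ say, is $\tilde O(\nu^{1/2})$. Hence
$$
Ee^{itS+iw^{\rm T}V}=(1+y/n)^n=e^y\{1+\tilde O(\delta)\}.
$$
The real part of (11) shows that $e^{-D(t,w)}\leqslant Ce^{-\nu\psi(t)}$. By (9), the nonconstant Taylor terms therefore contribute $\tilde O(t\delta)\,t^{-d}e^{-\nu\psi(t)}$. In the constant term, (10) reduces to the corresponding formula for $(A_0,B_0)$. Thus, uniformly and up to a negligible error,
$$
\varphi(t)=\exp\{\nu E_0(e^{it\zeta}-1)\}\{\chi(-t)+o(t^{-d})\}.
$$
This range contributes $\Omega(z)+o(J+\delta^2)$ to the probability. It contributes $o(J+\delta^2)$ to the right side of (5), since $\nu^{1/3}/U\to0$.

*Step 4: the range $\nu^{1/3}\leqslant t\leqslant U$.* Fix a small $\eta>0$. With negligible error, multiply $e^{-it\delta P(V)}$ by a smooth cut-off at $|V|\asymp\nu^\eta$. Since $t\delta\leqslant\log\nu$, the derivatives of order $k$ of the product are $O(\nu^{3k\eta})$. Its Fourier transform is therefore $O(\nu^{C\eta})$ and has negligible integral outside the ball of radius $\nu^{4\eta}$.

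Insert this Fourier representation in (10). By (7) and (8), the variable of integration in (10) may be restricted to $|w|\leqslant\nu^{5\eta}$. Hence, up to a negligible term,
$$
|\varphi(t)|\leqslant\nu^{C\eta}t^{-d}\int_{|w|\leqslant2\nu^{5\eta}}e^{-D(t,w)}\,dw, \tag{12}
$$
where $w$ now has the full dimension of $V$, and $C$ does not depend on $\eta$.

We next use a positivity argument familiar from concentration functions (Esseen, 1968). The function $e^{-D(t,w)}$ is the characteristic function of a symmetric compound Poisson vector $(S^\circ,V^\circ)$. Put $M=\nu^{1/4}$ and $k(t)=(1-|t|/M)_+$, whose Fourier transform $\hat k$ is nonnegative. For all $t_1$ and $w$,
$$
\int k(t-t_1)e^{-D(t,w)}dt=E\{\hat k(S^\circ)e^{it_1S^\circ+iw^{\rm T}V^\circ}\}\leqslant\int k(t)e^{-D(t,0)}dt\leqslant C(\delta+M^{d+1}J).
$$
The last inequality uses (4) and the fact, shown by the argument of Step 3, that $e^{-D(t,0)}\leqslant Ce^{-\nu\psi(t)}$ up to a negligible term. Summing (12) over intervals of length $M$ gives
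$$
\int_{\nu^{1/3}}^U|\varphi(t)|\frac{dt}t\leqslant\nu^{C\eta}\,\frac{\nu^{-d/3}}M(\delta+M^{d+1}J)\leqslant\nu^{C\eta}(\nu^{-13/12}+\nu^{-1/12}J).
$$
For small $\eta$ this is $o(\delta^2+J)$. It bounds the contribution of this range to both integrals in (5).

We have shown that $\mathrm{pr}(R\leqslant z)$ and $\mathrm{pr}(R<z)$ both equal (6) plus $\Omega(z)+o(\delta^2+J)$. Subtracting the values at $\pm z_\alpha$ proves the theorem, with $b=\lim\{\pi_2(z_\alpha)-\pi_2(-z_\alpha)\}$. □

THEOREM 2. *Assume* (i)–(iii), *and put*
$$
\omega=\liminf_{t\to\infty}\,t^{2d}E_0(1-\cos t\varepsilon).
$$
*If $\omega>0$, then $\mathcal E_n=O(\nu^{-1})$. If $\omega=\infty$, then $\nu\mathcal E_n\to b$.*

*Proof.* The function $N(t)=\psi(t)^{1/2}$ is even and subadditive. Let $t_1$ be the least $t\geqslant t_0$ with $N(t)\leqslant2\delta\log\nu$. If there is no such $t$ below $\nu^{1/3}$, then $J$ is negligible.

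Otherwise, consider two points $t,t'$ of $[jt_1,(j+1)t_1)$ at which $N\leqslant\delta\log\nu$. By the minimality of $t_1$, they differ by less than $t_0$. Then (4) gives $c|t-t'|\leqslant N(t)+N(t')$. For $y\leqslant\delta\log\nu$, the set $\{N\leqslant y\}$ therefore meets this interval in measure at most $Cy$. It follows that $e^{-\nu\psi}$ has integral $O(\delta)$ over the interval, and so $J\leqslant C\delta t_1^{-d-1}$.

Write $N_0(t)=\{E_0(1-\cos t\varepsilon)\}^{1/2}$. A positive zero of $N_0$ would recur at all its multiples, so $\omega>0$ implies $N_0(t)\geqslant ct^{-d}$ for all $t\geqslant t_0$. On the other hand, $N_0(t_1)\leqslant C\delta(t_1+\log\nu)$. Hence $t_1\geqslant\log\nu$ eventually, and then $N_0(t_1)\leqslant C\delta t_1$. This gives $\nu J\leqslant C/\{t_1^dN_0(t_1)\}$, and both assertions follow from Theorem 1. □

*Remark 1.* The condition involves the real part of the characteristic function rather than its modulus, because the number of observations in the window is random. It can therefore hold for lattice laws. We have $\omega=\infty$ if $Q$ has an absolutely continuous component. The same is true if $\varepsilon$ has three nonzero atoms whose two ratios lie outside a null set, since the Borel–Cantelli lemma then gives $N_0(t)\geqslant ct^{-2/3}$ for large $t$.

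## 4. Integer-valued responses

Suppose now that $Q$ is concentrated on the integers and has span one. Write $m=m(x)$, and let $\|y\|$ be the distance from $y$ to the nearest integer. Define
$$
\gamma=\frac{\pi^2z_\alpha^2}{2\sigma^2}\Big(\mu_4-\frac{\mu_3^2}{\sigma^2}-\sigma^4\Big),\qquad
L=\limsup_{q\to\infty}\frac{e^{-\gamma q^2}}{q^d\|qm\|},
$$
where $q$ runs through the integers and $L=\infty$ for rational $m$. The bracket is the variance of $\varepsilon^2-\mu_3\varepsilon/\sigma^2$. Thus $\gamma\geqslant0$, with equality exactly when $Q$ has two support points.

We call $d=1$, $\gamma=0$ the *critical case*. There $L$ is the Lagrange constant of $m$. It is finite exactly when $m$ is irrational with bounded partial quotients, and Hurwitz's theorem states that $L\geqslant5^{1/2}$ (Cassels, 1957).

Put
$$
C_0=\frac{z_\alpha\phi(z_\alpha)e^{-\kappa}}{2\pi(2\pi\sigma)^d},\qquad
\Gamma=\begin{cases}\max_\theta\sum_{j\geqslant1}j^{-d-1}\sin j\theta&(\gamma=0),\\ 1&(\gamma>0).\end{cases}
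$$

THEOREM 3. *Assume* (i)–(iii), *and let $Q$ be concentrated on the integers with span one. Then*
$$
\limsup_{n\to\infty}\nu\mathcal E_n=b+C_0\Gamma\Lambda_+,\qquad\liminf_{n\to\infty}\nu\mathcal E_n=b-C_0\Gamma\Lambda_- .
$$
*Here $\Lambda_\pm=L$, except in the critical case with $L<\infty$, where*
$$
0<L-4/L\leqslant\Lambda_\pm\leqslant L+4/L .
$$
*In particular, $\mathcal E_n=O(\nu^{-1})$ if and only if $L<\infty$, and $\nu\mathcal E_n$ converges if and only if $L=0$.*

We first evaluate $\Omega(z)$. For integers $q\geqslant1$ and $a$, put
$$
\rho=qm-a,\qquad\xi=\nu^{1/2}\rho+\tfrac12qz\sigma,\qquad\Theta=\nu\rho+qz\sigma\nu^{1/2}+\frac{qz^2\mu_3}{6\sigma^2}. \tag{13}
$$
Call a reduced fraction $a/q$ *resonant* for $z$ if $q\leqslant\nu^{3/10}$ and $|\xi|\leqslant\log\nu$.

LEMMA 2. *Under the conditions of Theorem 3, for large $n$ at most one fraction is resonant for $z$. If none is, then $J(z)=o(\delta^2)$. If $a/q$ is resonant, put $G=q^{-d-1}\exp(-\gamma q^2-2\pi^2\xi^2)$. Then $J(z)=O(\delta G)+o(\delta^2)$ and*
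$$
\Omega(z)=\frac{\delta\phi(z)}{\pi\sigma}\sum_{j\geqslant1}\frac{\mathrm{Im}\{\chi(2\pi jq)e^{2\pi ij\Theta}\}}{jq}\,e^{-j^2(\gamma q^2+2\pi^2\xi^2)}+o(\delta G+\delta^2). \tag{14}
$$

*Proof.* Write $t=2\pi s$, and let $|\cdot|_Q$ be the norm of $L^2(Q)$. Choose a finite set $\mathcal Y$ of support points whose differences generate the integers, with at least three points if $\gamma>0$.

Only values of $t$ with $\nu\psi(t)\leqslant\log^2\nu$ matter. For these, $s\zeta$ is within $O(\delta\log\nu)$ of an integer $k_y$ at each $y\in\mathcal Y$. Since $s\delta\to0$, we have $s(y-m)=k_y+o(1)$. Taking differences shows that $s=q+o(1)$ and $k_y=qy-a$, for some integers $q\geqslant1$ and $a$.

Put $k=qY-a=q\varepsilon+\rho$. Then $s\zeta-k$ is a quadratic polynomial in $Y$. On such polynomials, regarded as functions on the support of $Q$, the maximum over $\mathcal Y$ is a norm equivalent to the $L^2(Q)$ and $L^3(Q)$ norms. We may therefore restrict the integrals defining $\Omega$ and $J$ to the disjoint intervals on which $|s\zeta-k|_Q\leqslant\delta\log^2\nu$, indexed by the pairs $(q,a)$. On such an interval, Taylor expansion shows that the exponent in $\Omega$ is
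$$
2\pi i\Big\{\nu\rho+s\Big(\frac{z\sigma}\delta-\frac{z^2\mu_3}{3\sigma^2}\Big)\Big\}-2\pi^2\nu|s\zeta-k|_Q^2+o(1). \tag{15}
$$

The norm is minimised at
$$
s_k=\frac{E_0(k\zeta)}{E_0\zeta^2}=q\Big(1+\frac{z\delta\mu_3}{2\sigma^3}\Big)+O(q\delta^2+|\rho|\delta).
$$
To find the minimum, subtract from $k$ the multiple of $\zeta$ that leaves a vector orthogonal to $\varepsilon$. That vector is
$$
\rho+\{1+O(\delta)\}\frac{qz\delta}{2\sigma}\Big(\varepsilon^2-\frac{\mu_3\varepsilon}{\sigma^2}\Big).
$$
The angle between $\zeta$ and $\varepsilon$ is $O(\delta)$, so its squared norm equals the required minimum up to a factor $1+O(\delta^2)$. Separating its mean and variance gives
$$
2\pi^2\nu|s_k\zeta-k|_Q^2=2\pi^2\xi^2+\gamma q^2+o(1)
$$
whenever either side is $O(\log^4\nu)$. In that case $\rho=\tilde O(q\delta)$, and the expression in braces in (15) equals $\Theta+o(1)$ at $s_k$. All these errors are uniform for $q\leqslant\nu^{1/3}$.

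Now substitute $s=s_k+\delta y$ and use
$$
\int\exp(2\pi iz\sigma y-2\pi^2\sigma^2y^2)\,dy=\phi(z)/\sigma .
$$
Up to negligible terms, the pair $(q,a)$ contributes $O(\delta G)$ to $J$. If its interval lies within the range of integration, it contributes the term $j=1$ of (14) to $\Omega$, with error $o(\delta G)$.

Pairs with $|\xi|>\log\nu$ are negligible. Any two other pairs satisfy $|qa'-q'a|\leqslant2\nu^{1/3}\delta\log\nu<1$, so all are multiples of one reduced pair. If its denominator exceeds $\nu^{3/10}$, their total is $O(\delta\nu^{-3/5})=o(\delta^2)$. Otherwise the pair is resonant. Its multiples at or beyond the upper limit of integration then have $j\geqslant c\nu^{1/30}$ and total $o(\delta G)$. Summing over the multiples gives (14). □

*Proof of Theorem 3.* Suppose first that $m=a/q$ in lowest terms. This fraction is resonant for both signs of $z$, with $\xi=qz\sigma/2$. By Theorem 1 and (14),
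$$
\nu^{1/2}\mathcal E_n=\sum_{j\geqslant1}a_j\sin(2\pi jqz_\alpha\sigma\nu^{1/2})+o(1).
$$
Here $a_j$ is a positive multiple of $\mathrm{Re}\{\chi(2\pi jq)e^{ij\theta_0}\}$ for a fixed $\theta_0$. The argument of $\chi(2\pi jq)$ tends to zero, and $e^{ij\theta_0}$ returns arbitrarily close to one. Hence some $a_j$ is nonzero. The series is thus a nonzero, odd, continuous periodic function of $\nu^{1/2}$, and $\Lambda_\pm=\infty$.

Now let $m$ be irrational. A resonant fraction is within $O(\delta\log\nu)$ of $m$, so resonant denominators tend to infinity. By (3) and (14),
$$
\nu\Omega(z)=\frac{2C_0\nu^{1/2}}{z_\alpha\sigma}\,\frac{e^{-\gamma q^2}}{q^{d+1}}\{F+o(e^{-2\pi^2\xi^2})\}+o(1), \tag{16}
$$
where
$$
F=\sum_{j\geqslant1}j^{-d-1}e^{-\gamma q^2(j^2-1)-2\pi^2j^2\xi^2}\sin(2\pi j\Theta).
$$
The error $o\{\nu J(z)\}$ from Theorem 1 is absorbed by the errors in (16).

We have $|F|\leqslant\Gamma+o(1)$. For $\gamma>0$, this is because the terms with $j\geqslant2$ vanish in the limit. For $\gamma=0$, $F$ is an average of the series defining $\Gamma$ over a normally distributed shift. Either extreme $\pm\Gamma$ is approached when $\xi\to0$ and $\Theta$ approaches a suitable value modulo one.

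Put $\ell=e^{-\gamma q^2}/(q^d|\rho|)$. Since $\nu^{1/2}|\rho|=|\xi-qz\sigma/2|$ and $|F|\leqslant Ce^{-2\pi^2\xi^2}$, equation (16) gives
$$
\nu\mathcal E_n-b=C_0\ell_+\{F_++o(1)\}-C_0\ell_-\{F_-+o(1)\}+o(1). \tag{17}
$$
The subscripts refer to $z=\pm z_\alpha$, and a term is omitted when there is no resonant fraction.

*Upper bound.* Let $L<\infty$, so that $\limsup\ell_\pm\leqslant L$. Along a subsequence on which one of $|\xi_\pm|$ diverges, the corresponding term of (17) tends to zero, and the other term is at most $C_0\Gamma L+o(1)$ in modulus.

If both $\xi_\pm$ are bounded, then $a_\pm/q_\pm-m\sim\pm\Delta$, where $\Delta=z_\alpha\sigma\delta/2$. The two fractions are then distinct, so $(q_+q_-)^{-1}\leqslant\{2+o(1)\}\Delta$. Consequently
$$
\ell_+\ell_-\leqslant\{2^{d+1}+o(1)\}\Delta^{d-1}\exp\{-\gamma(q_+^2+q_-^2)\}.
$$
Outside the critical case this tends to zero, and so $\ell_++\ell_-\leqslant L+o(1)$. In the critical case $\ell_+\ell_-\leqslant4+o(1)$. As $L>2$, this implies $\ell_++\ell_-\leqslant L+4/L+o(1)$. The upper bounds follow from (17), and the case $L=0$ is settled.

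*Lower bound.* Let $0<L\leqslant\infty$, and choose fractions with $q\to\infty$ and $\ell\to L$. They may be taken in lowest terms, because reduction increases $\ell$. Passing to a subsequence, assume that $a/q>m$; the opposite case interchanges the two signs of $z$.

Put $y=\nu^{1/2}$ and $y_0=qz_\alpha\sigma/(2|\rho|)$. By (13),
$$
\xi_+=-|\rho|(y-y_0),\qquad\Theta_+=\text{constant}-|\rho|(y-y_0)^2 .
$$
As $y$ runs from $y_0$ to $y_0+|\rho|^{-1/2}$, the phase $\Theta_+$ covers a full period, while $\xi_+\to0$ and $y\sim y_0$. Also $|\rho|=O(q^{-d})$, so $q=O(\nu^{1/4})$ and $a/q$ is resonant. Successive values of $\nu$ differ by $o(1)$. We can therefore choose sample sizes along which $F_+\to\Gamma$, and others along which $F_+\to-\Gamma$.

It remains to check that the other confidence limit does not cancel this term. If $a/q$ is also resonant for $-z_\alpha$, then $\xi_-\to-\infty$, and the second term of (17) is $o(\ell)$. If a different fraction $a'/q'$ is resonant, then
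$$
1\leqslant|qa'-q'a|\leqslant\{2+o(1)\}q'|\rho|+q\delta\log\nu .
$$
Hence $q/q'\leqslant\{2+o(1)\}q|\rho|$. Now $q|\rho|=q^{1-d}e^{-\gamma q^2}/\ell$. This tends to zero, except in the critical case with $L<\infty$, where it tends to $1/L$. In all cases $q'>q$ eventually, because $L>2$ in the critical case.

By (16), the competing term has modulus at most
$$
C_0\ell\,(q/q')^{d+1}\{\Gamma+o(1)\}+o(1).
$$
This gives $\Lambda_\pm\geqslant L(1-4/L^2)$ in the critical case with $L<\infty$, and $\Lambda_\pm\geqslant L$ otherwise. □

COROLLARY 1. *Assume* (i)–(iii), *with $d=1$ and $Y\in\{0,1\}$.*

(a) *The coverage error is $O\{(nh)^{-1}\}$ if and only if $m(x)$ is irrational with bounded partial quotients.*

(b) *There is no value of $m(x)$ for which $nh\,\mathcal E_n$ converges.*

(c) *For Lebesgue-almost every value of $m(x)$, the sequence $nh\,\mathcal E_n/\log n$ is unbounded, while $nh\,\mathcal E_n=O\{(\log n)^{1+\eta}\}$ for every $\eta>0$.*

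*Proof.* Parts (a) and (b) are the critical case of Theorem 3. For (c), Khinchin's theorem (Cassels, 1957) shows that, for almost every $m$, the quantity $\ell=1/(q\|qm\|)$ is $O\{(\log q)^{1+\eta}\}$ but not $O(\log q)$. The upper bound follows from (17). Unboundedness follows from the lower-bound construction above, in which $\nu^{1/2}\asymp q^2\ell$ and hence $\log n\asymp\log q$. □

COROLLARY 2. *Under the conditions of Theorem 3, let $m(x)$ be irrational with finite irrationality exponent $\iota$. Then $\nu\mathcal E_n\to b$ if $Q$ has at least three support points, or if $\iota<d+1$.*

*Proof.* For every $\eta>0$ we have $\|qm\|\geqslant cq^{1-\iota-\eta}$, so $L=0$ in both cases. □

Almost every real number, and by Roth's theorem every algebraic irrational, has $\iota=2$. For these values, either a second covariate or a third response value restores the usual expansion.

*Remark 2.* Each factor in $L$ has its own source. The random number of observations in the window suppresses a lattice frequency $q$ unless $\|qm\|$ is small. The random slope of the local linear weights produces $A^{\rm T}B$, and with it the factor $q^{-d}$. The variance estimator implicit in empirical likelihood produces $e^{-\gamma q^2}$. For a binary response, $\sum\varepsilon_i^2$ is determined by the window count and $\sum\varepsilon_i$, so this last source of smoothing is absent.

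*Remark 3.* For a binary response, $E_0(1-\cos2\pi s\varepsilon)\asymp\|s\|^2+\|qm\|^2$, where $q$ is the integer nearest to $s$. By Theorem 3, both conditions in Theorem 2 are then necessary, in every dimension. For responses that are not integer-valued we have proved sufficiency only.

*Remark 4.* A Bartlett correction replaces $z_\alpha^2$ by $z_\alpha^2(1+\hat\beta/\nu)$. Suppose that $\hat\beta=\beta+\tilde O(\delta)$ for a constant $\beta$, as holds for a fixed smooth function of local sample moments. The correction then merely adds a constant to $P$ in Lemma 1, so it changes $b$ and leaves $\Omega$ and $J$ as they are. In the setting of Corollary 1, no such correction achieves coverage error $o\{(nh)^{-1}\}$.

*Remark 5.* Binary responses with the uniform kernel and $h\asymp n^{-1/3}$ satisfy the conditions of Chen & Qin (2000), provided that their differentiability requirement on the kernel is read on $[-1,1]$. Corollary 1 shows that this case must be excluded from their expansion (14). The discrepancy concerns orders of magnitude and need not be large in moderate samples. For instance, $C_0\Gamma\approx0{\cdot}006$ in the critical case when $\alpha=0{\cdot}95$, $\kappa=0$ and $\sigma$ is near $1/2$.

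## References

Babu, G. J. & Singh, K. (1989). On Edgeworth expansions in the mixture cases. *Ann. Statist.* **17**, 443–7.

Bobkov, S. G. (2018). Central limit theorem and Diophantine approximations. *J. Theoret. Prob.* **31**, 2390–411.

Brown, L. D., Cai, T. T. & DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. *Ann. Statist.* **30**, 160–201.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* **28**, 2998–3022.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Chen, S. X. & Qin, Y. S. (2000). Empirical likelihood confidence intervals for local linear smoothers. *Biometrika* **87**, 946–53.

Decrouez, G. & Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli* **19**, 1268–93.

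Dolgopyat, D. & Fernando, K. (2023). An error term in the central limit theorem for sums of discrete random variables. *Int. Math. Res. Not.* **2023**.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahr. verw. Geb.* **9**, 290–308.

Götze, F. & van Zwet, W. R. (2006). An expansion for a discrete non-lattice distribution. In *Frontiers in Statistics*, Ed. J. Fan and H. L. Koul, pp. 257–74. London: Imperial College Press.

Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics* **22**, 215–32.

Jensen, J. L. (1989). Validity of the formal Edgeworth expansion when the underlying distribution is partly discrete. *Prob. Theory Rel. Fields* **81**, 507–19.

Owen, A. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–49.

Prawitz, H. (1972). Limits for a distribution, if the characteristic function is given in a finite domain. *Skand. Aktuarietidskr.* **55**, 138–54.
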